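# A short proof of the convergence rates for decorated graphon estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dufour and Olhede (2026) estimate a temporal network by summarizing each edge's time series as a point of a Hilbert space and fitting a block model to the summaries. We give a short, self-contained proof of their two main convergence theorems, for block models and for Hölder-smooth graphons, with the same assumptions, rates and probability bounds. A single argument treats both regimes and allows biased summaries. Its only probabilistic ingredient is an exponential moment bound for a projection of the noise, which we prove by completing the square one edge at a time. No concentration inequality is imported and no covering argument is needed. The constants are explicit and do not depend on the dimension of the Hilbert space.

## 1 Introduction

In a contact network recorded over time, each pair of individuals contributes a binary time series. A useful summary of that series might be a contact frequency, a transition matrix or a daily activity curve. Dufour and Olhede (2026) treat all such summaries as elements of a Hilbert space and group the nodes by least squares. Their error bounds involve the summaries only through a bias and the sub-Gaussian norm of a fluctuation. In particular, the dimension of the summary, which may be infinite, does not appear.

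For scalar edge variables, the rates are due to Gao et al. (2015), and Klopp et al. (2017) express them as oracle inequalities. The shortest account we know is the outline in Gao and Ma (2018, Section 2.2). It averages the true parameters over the estimated blocks, splits the error at this intermediate matrix, and controls the two resulting terms by an empirical process bound and a union bound. Dufour and Olhede adapt the same decomposition. They use four concentration lemmas and two approximation lemmas, import Hoeffding- and Bernstein-type inequalities, and treat four cases: block or smooth, and unbiased or biased.

The difficulty in passing from scalars to vectors is to keep the dimension out of the bound. A covering argument pays for every coordinate, as does the quadratic form inequality of Hsu et al. (2012) with an isotropic variance proxy. The Hilbert space inequality of Chen and Yang (2021) requires one trace-class operator that dominates all the noise variables. Its trace can be arbitrarily large when different edges fluctuate in orthogonal directions. The proof of Dufour and Olhede has a gap at this very point (Remark 3.2). Completing it along its own lines calls for a further tool, such as the martingale inequalities of Pinelis (1994).

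We replace the decomposition by one projection, and the concentration lemmas by one elementary induction. The projection is onto the sum of two model spaces, a familiar device in sparse least squares (Rigollet & Hütter, 2023, Chapter 2). The induction bounds an exponential moment by an inverse determinant. For real noise, bounds of this shape are classically obtained by Gaussian integration (Abbasi-Yadkori et al., 2011; Hsu et al., 2012). Arguments that instead add one observation at a time appear, also for real noise, in Lai and Wei (1982), Martinez-Taboada et al. (2025) and Chen et al. (2026). Our observation is that one step of Gaussian elimination and the convexity of the exponential give such a bound for Hilbert-valued noise, assuming only that its norm is sub-Gaussian.

Section 2 recalls the model, and Section 3 states the results. Section 4 gives an example and Section 5 concludes. The complete proof is in the supplement.

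## 2 From Edge Time Series to Hilbert-Valued Arrays

Let $\mathcal X$ be a convex subset of a real Hilbert space $H$ that parametrizes a family of laws of binary time series. We identify a decorated graphon taking values in this family with a symmetric measurable map $W:[0,1]^2\to\mathcal X$. Each of $n\ge2$ nodes has a latent position $\xi_i\in[0,1]$. Given these positions, the series $A_{ij}=A_{ji}$ are independent across unordered pairs, and $A_{ij}$ has parameter $\theta_{ij}=W(\xi_i,\xi_j)$. A fixed function $\Lambda$ turns the first $T$ observations into a summary
$$\lambda_{ij}=\Lambda\big(A_{ij}^{(1)},\dots,A_{ij}^{(T)}\big)\in\mathcal X .$$
Unless we say otherwise, probabilities and expectations are conditional on the latent positions.

For $x,y\in H^N$, write $\langle x,y\rangle=\sum_e\langle x_e,y_e\rangle_H$ and $\|x\|^2=\langle x,x\rangle$. An $n\times n$ array is the case $N=n^2$. A real $N\times N$ matrix $P$ acts on $H^N$ by $(Px)_e=\sum_fP_{ef}x_f$. If $P$ is an orthogonal projection matrix, this action is self-adjoint and idempotent. The rank of $P$ always means its rank as a real matrix.

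As in Dufour and Olhede (2026), sums and assumptions range over all $i,j\in[n]$. Diagonal summaries may be deterministic. If the diagonal is instead omitted from the criterion and the loss, the proof applies with those coordinates deleted.

## 3 A Single Inequality for Both Regimes

### 3.1 Assumption on the Edge Summaries

For a random vector $Y$ in $H$, let $\|Y\|_{\psi_2}=\inf\{c>0:\mathbb E\exp(\|Y\|_H^2/c^2)\le2\}$. The following condition is Assumption 3 of Dufour and Olhede (2026).

**Assumption 1.** *Let $\mu_{ij}=\mathbb E\lambda_{ij}$. There are constants $\psi,\beta\ge0$ such that, for all $i,j\in[n]$,*
$$\|\lambda_{ij}-\mu_{ij}\|_{\psi_2}\le\psi,\qquad \|\mu_{ij}-\theta_{ij}\|_H\le\beta .$$

If $\psi>0$, monotone convergence gives $\mathbb E\exp(\|\lambda_{ij}-\mu_{ij}\|_H^2/\psi^2)\le2$. If $\psi=0$, then $\lambda=\mu$ almost surely.

### 3.2 Rates for the Least-Squares Estimator

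Let $\Theta_k$ be the set of arrays $(Q_{z(i)z(j)})_{i,j\in[n]}$, where $z:[n]\to[k]$ is a labeling and $Q\in\mathcal X^{k\times k}$ is symmetric. The estimator is any
$$\hat\theta\in\operatorname*{argmin}_{\eta\in\Theta_k}\|\lambda-\eta\|^2 .$$
A minimizer exists: there are finitely many labelings, and for each of them the block means of $\lambda$ are optimal and lie in $\mathcal X$.

The next two statements are Theorems 3.1 and 3.2 of Dufour and Olhede (2026).

**Theorem 3.1 (Block model).** *Suppose that Assumption 1 holds and that $\theta\in\Theta_k$ for some $k\le n$. For every $C'>0$ there is a $C$, depending only on $C'$, such that*
$$\frac1{n^2}\|\hat\theta-\theta\|^2\le C\left[\psi^2\Big(\frac{k^2}{n^2}+\frac{\log k}{n}\Big)+\beta^2\right]$$
*with probability at least $1-\exp(-C'n\log k)$.*

For $\alpha,M>0$, write $W\in\mathcal H_\alpha(M)$ if $\|W(x,y)-W(x',y')\|_H\le M(|x-x'|+|y-y'|)^\alpha$ for all $x,y,x',y'\in[0,1]$.

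**Theorem 3.2 (Hölder-smooth model).** *Suppose that Assumption 1 holds, that $W\in\mathcal H_\alpha(M)$, and that the $\xi_i$ are independent and uniform on $[0,1]$. Take $k=\lceil n^{1/((\alpha\wedge1)+1)}\rceil$. For every $C'>0$ there is a $C$, depending only on $C'$, such that*
$$\frac1{n^2}\|\hat\theta-\theta\|^2\le C\left[(M^2+\psi^2)\,n^{-2\alpha/(\alpha+1)}+\psi^2\frac{\log n}{n}+\beta^2\right]$$
*with probability at least $1-\exp(-C'n\log n)$ under the joint law of the edges and the latent positions.*

**Remark 3.1 (The Hölder constant).** The original statement has $1+\psi^2$ in place of $M^2+\psi^2$, and the original proof absorbs $M$ into $C$. That form follows from $M^2+\psi^2\le(1\vee M^2)(1+\psi^2)$. Section 4 shows that some dependence on $M$ is unavoidable.

Both theorems follow by substitution into one inequality, which assumes no structure on $\theta$.

**Proposition 3.1 (Oracle inequality).** *Suppose that Assumption 1 holds. Fix $t\ge0$ and $\theta^*\in\Theta_k$, which may depend on the latent positions. With probability at least $1-e^{-t}$,*
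$$\|\hat\theta-\theta\|\le\|\theta^*-\theta\|+2n\beta+12\,\psi\sqrt{2k^2+n\log k+t}. \tag{1}$$

The three terms are the approximation error, the bias and the noise. Under the square root, $2k^2$ counts the blocks of two labelings, and $n\log k$ is the logarithm of the number of labelings.

**Remark 3.2 (A step in the original proof).** Consider a block with $m$ centered noise variables $\varepsilon_e$. The proof of Lemma A.1 in Dufour and Olhede (2026) bounds $\|\sum_e\varepsilon_e\|_H$ by $\sum_e\|\varepsilon_e\|_H$. It then uses
$$\mathbb P\Big[m^{-1/2}\sum_e\|\varepsilon_e\|_H>\sqrt t\Big]\le e^{-ct/\psi^2}$$
with an absolute constant $c>0$. This inequality fails because the norms are not centered: if $\varepsilon_e=\pm1/2$, the left side equals $1$ for every $t<m/4$. The proof given here avoids this step and confirms the rates.

## 4 Example Application to Bernoulli Edges

Suppose that each series consists of independent Bernoulli trials with mean $\theta_{ij}$, and let $\lambda_{ij}$ be their average. Then $\beta=0$. Integrating Hoeffding's bound $\mathbb P[|\lambda_{ij}-\theta_{ij}|>s]\le2e^{-2Ts^2}$ shows that we may take $\psi^2=2/T$. Theorem 3.2 gives an error of order
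$$(M^2+T^{-1})\,n^{-2\alpha/(\alpha+1)}+\frac{\log n}{nT},$$
which recovers Proposition 4.1 of Dufour and Olhede (2026).

This example also explains the role of $M$. Take success probabilities $(\xi_i+\xi_j)/2$, and multiply both the parameters and the summaries by $\sqrt T$. Then $\alpha=1$, $M=\sqrt T/2$, $\psi^2=2$ and $\beta=0$. With $n=4$ and $k=2$, two nodes $i\ne i'$ share an estimated label. For a third node $j$ we have $\hat\theta_{ij}=\hat\theta_{i'j}$, whereas $|\theta_{ij}-\theta_{i'j}|=\sqrt T|\xi_i-\xi_{i'}|/2$. Hence
$$\|\hat\theta-\theta\|^2\ge\frac T8\min_{i\ne i'}|\xi_i-\xi_{i'}|^2 .$$
The right side diverges almost surely as $T\to\infty$, so the bound in Theorem 3.2 cannot be free of $M$.

## 5 Discussion

The argument is short because the difference of two block arrays lies in the span of at most $2k^2$ real indicator matrices, with coefficients in $H$. The associated quadratic form in the noise therefore has real coefficients. Completing a square preserves this property, so each edge costs one scalar pivot, whatever the dimension of its summary.

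The proof uses nothing about the summaries beyond symmetry, conditional independence and Assumption 1. It therefore also covers the general decorations in the supplement of Dufour and Olhede (2026), and it holds for any law of the latent positions. As in that paper, it concerns a global minimizer of the least-squares criterion, and Assumption 1 must be checked separately for each temporal model.

## References

Abbasi-Yadkori, Y., Pál, D., & Szepesvári, C. (2011). Improved algorithms for linear stochastic bandits. *Advances in Neural Information Processing Systems, 24*.

Chen, F., Qian, J., Rakhlin, A., & Zhivotovskiy, N. (2026). *Self-normalized martingales and uniform regret bounds for linear regression*. arXiv:2605.01628.

Chen, X., & Yang, Y. (2021). Hanson–Wright inequality in Hilbert spaces with application to $K$-means clustering for non-Euclidean data. *Bernoulli, 27*(1). arXiv:1810.11180.

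Dufour, C., & Olhede, S. C. (2026). *Decorated graphons for temporal network estimation*. arXiv:2607.23145.

Gao, C., Lu, Y., & Zhou, H. H. (2015). Rate-optimal graphon estimation. *The Annals of Statistics, 43*(6).

Gao, C., & Ma, Z. (2018). *Minimax rates in network analysis: Graphon estimation, community detection and hypothesis testing*. arXiv:1811.06055.

Hsu, D., Kakade, S. M., & Zhang, T. (2012). A tail inequality for quadratic forms of subgaussian random vectors. *Electronic Communications in Probability, 17*(52).

Klopp, O., Tsybakov, A. B., & Verzelen, N. (2017). Oracle inequalities for network models and sparse graphon estimation. *The Annals of Statistics, 45*(1).

Lai, T. L., & Wei, C. Z. (1982). Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. *The Annals of Statistics, 10*(1).

Martinez-Taboada, D., Gonzalez, T., & Ramdas, A. (2025). *Vector-valued self-normalized concentration inequalities beyond sub-Gaussianity*. arXiv:2511.03606.

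Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. *The Annals of Probability, 22*(4).

Rigollet, P., & Hütter, J.-C. (2023). *High-dimensional statistics*. arXiv:2310.19244.

Vershynin, R. (2018). *High-dimensional probability*. Cambridge University Press.

---

# Supplement

Section A.1 proves the oracle inequality and the one lemma it needs. Section A.2 deduces the two theorems.

## A Proofs of the Convergence Rates

### A.1 Oracle Inequality

**Proof of Proposition 3.1.** Let $z^*$ and $\hat z$ be labelings of $\theta^*$ and $\hat\theta$. The blocks of a labeling $z$ are the sets $z^{-1}(a)\times z^{-1}(b)$ for $a,b\in[k]$. Let $P_z$ be the orthogonal projection of $\mathbb R^{n\times n}$ onto the span of the indicators of the blocks of $z$ together with those of $z^*$. Its rank is at most $2k^2$. The array $\hat\theta-\theta^*$ is a combination, with coefficients in $H$, of the block indicators of $\hat z$ and $z^*$. It is therefore fixed by $P_{\hat z}$.

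Write $\lambda-\mu=U+U^\top$, where $U$ equals $\lambda-\mu$ above the diagonal, half of it on the diagonal, and zero below. The entries of $U$ are independent and centered, with $\|U_{ij}\|_{\psi_2}\le\psi$. Expanding $\|\lambda-\hat\theta\|^2\le\|\lambda-\theta^*\|^2$ around $\mu$ and using the symmetry of $\hat\theta-\theta^*$ gives
$$
\begin{aligned}
\|\hat\theta-\mu\|^2-\|\theta^*-\mu\|^2
&\le2\langle\hat\theta-\theta^*,\lambda-\mu\rangle
=4\langle\hat\theta-\theta^*,P_{\hat z}U\rangle\\
&\le4\big(\|\hat\theta-\mu\|+\|\theta^*-\mu\|\big)\,\|P_{\hat z}U\| .
\end{aligned}
$$
Hence $\|\hat\theta-\mu\|\le\|\theta^*-\mu\|+4\|P_{\hat z}U\|$. Since $\|\mu-\theta\|\le n\beta$,
$$\|\hat\theta-\theta\|\le\|\theta^*-\theta\|+2n\beta+4\max_z\|P_zU\| . \tag{A.1}$$

If $\psi=0$, then $U=0$ and we are done. Otherwise, apply Lemma A.1 below to $X=U/(2\psi)$ and sum over the $k^n$ labelings:
$$\mathbb E\exp\Big(\max_z\frac{\|P_zU\|^2}{8\psi^2}\Big)\le k^n\,2^{2k^2}.$$
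By Markov's inequality, $\max_z\|P_zU\|^2\le8\psi^2(2k^2+n\log k+t)$ with probability at least $1-e^{-t}$. Inserting this in (A.1) gives (1), because $4\sqrt8<12$. ∎

**Lemma A.1.** *Let $X_1,\dots,X_N$ be independent centered random vectors in $H$ with $\mathbb E\exp(4\|X_e\|_H^2)\le2$ for every $e$. If $P$ is a real $N\times N$ orthogonal projection matrix of rank $d$, then*
$$\mathbb E\exp\big(\tfrac12\|PX\|^2\big)\le2^d .$$

**Proof of Lemma A.1.**

*Step 1: One vector.* Fix an index $e$ and a vector $w\in H$. Put
$$u=\|w\|_H^2,\qquad v=4\|X_e\|_H^2,\qquad y=2\langle w,X_e\rangle_H,$$
so that $|y|\le\sqrt{uv}\le(u+v)/2$. For $s\ge0$ we have $s\le2\sinh(s/2)$, that is, $se^{s/2}\le e^s-1$. Taylor's formula then gives
$$e^y\le1+y+y^2e^{|y|}\le1+y+(e^u-1)(e^v-1).$$
Since $\mathbb Ey=0$ and $\mathbb Ee^v\le2$, we obtain the familiar bound $\mathbb Ee^{y-u}\le1$ (compare Vershynin, 2018, Proposition 2.5.2).

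Now let $0<b\le1$. We have
$$\|X_e\|_H^2-b\|X_e-w\|_H^2=(1-b)\|X_e\|_H^2+b\,(y-u),$$
so the convexity of the exponential yields
$$\mathbb E\exp\big(\|X_e\|_H^2-b\|X_e-w\|_H^2\big)\le2(1-b)+b=2-b\le\frac1b . \tag{A.2}$$

*Step 2: Completing the square.* We show by induction on $N$ that every real symmetric positive definite matrix $B$ with diagonal entries at most $1$ satisfies
$$\mathbb E\exp\big(\|X\|^2-\langle X,BX\rangle\big)\le\frac1{\det B}. \tag{A.3}$$
For $N=1$, this is (A.2) with $w=0$. For $N>1$, put $b=B_{NN}\in(0,1]$ and $X'=(X_1,\dots,X_{N-1})$. Completing the square in $X_N$ gives
$$\langle X,BX\rangle=b\,\|X_N-w\|_H^2+\langle X',B'X'\rangle,$$
where
$$w=-\frac1b\sum_{f<N}B_{Nf}X_f,\qquad B'_{ef}=B_{ef}-\frac{B_{eN}B_{Nf}}b\quad(e,f<N).$$
The Schur complement $B'$ is positive definite, has diagonal entries at most $1$, and satisfies $\det B=b\det B'$. Given $X'$, the vector $w$ is fixed and the law of $X_N$ is unchanged. By (A.2) and the induction hypothesis, the left side of (A.3) is at most
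$$\frac1b\,\mathbb E\exp\big(\|X'\|^2-\langle X',B'X'\rangle\big)\le\frac1{b\det B'}=\frac1{\det B}.$$

Finally, take $B=I-P/2$. This matrix is positive definite, has diagonal entries at most $1$, and has determinant $2^{-d}$. The exponent in (A.3) is $\frac12\langle X,PX\rangle=\frac12\|PX\|^2$. ∎

### A.2 Block and Hölder-Smooth Models

Squaring (1) shows that, with probability at least $1-e^{-t}$,
$$\frac{\|\hat\theta-\theta\|^2}{n^2}\le3\,\frac{\|\theta^*-\theta\|^2}{n^2}+12\beta^2+432\,\psi^2\,\frac{2k^2+n\log k+t}{n^2}. \tag{A.4}$$

**Proof of Theorem 3.1.** Take $\theta^*=\theta$ and $t=C'n\log k$ in (A.4). The claim follows with $C=432(2+C')$. ∎

**Proof of Theorem 3.2.** Put $r=n^{-2\alpha/(\alpha+1)}$. Following Gao et al. (2015, Lemma 2.1), divide $[0,1]$ into $k$ intervals of equal length. Let $c_i$ be the midpoint of the interval containing $\xi_i$, and set $\theta^*_{ij}=W(c_i,c_j)$. Then $\theta^*\in\Theta_k$. Since $|\xi_i-c_i|\le1/(2k)$ and $k\ge n^{1/(\alpha+1)}$,
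$$n^{-2}\|\theta^*-\theta\|^2\le M^2k^{-2\alpha}\le M^2r .$$
We also have $k\le n$ and $k\le2n^{1/((\alpha\wedge1)+1)}$, so
$$\log k\le\log n,\qquad \frac{k^2}{n^2}\le4\max\Big(r,\frac1n\Big)\le4r+8\,\frac{\log n}n .$$
Taking $t=C'n\log n$ in (A.4) gives the claim with $C=432(17+C')$, conditionally on the latent positions. Neither the bound nor its probability guarantee depends on those positions, so the claim also holds under the joint law. ∎
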